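# Projective stochastic equations and the threshold for Gaussian limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grublytė and Surgailis proved that the partial sums of a projective stochastic equation with a Lipschitz kernel and memory parameter $d\in(0,1/2)$ tend to a fractional Brownian motion if the feedback coefficients are $o(j^{d-1})$. We determine how far this condition can be relaxed before non-Gaussian limits appear. Keep their other assumptions and the normalization $n^H$, $H=d+1/2$. If the coefficients are $o(j^{d/2-3/4})$, the only possible limits are multiples of fractional Brownian motion. For an explicit Lipschitz kernel, with one parameter adapted to the innovations, $o$ cannot be replaced by $O$. If the bound is enlarged by any factor tending to infinity, then *every* $H$-self-similar process with stationary increments is a limit for this kernel, in the sense of finite-dimensional distributions. For the linear kernel, when the free terms may also be chosen, a similar transition occurs at the exponent $-1/2$.

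## 1 Introduction

Let $\{\zeta_s,\,s\in\mathbb Z\}$ be i.i.d. with mean $0$ and variance $1$. Fix $0<d<1/2$ and put $H=d+1/2$. The basic model of long memory is the moving average $\sum_j b_j\zeta_{t-j}$ with $b_j\sim\kappa j^{d-1}$. Its partial sums, divided by $n^H$, tend to a multiple of the fractional Brownian motion $B_H$ (Davydov [3]).

Grublytė and Surgailis [5] introduced a nonlinear extension of this model, the *projective stochastic equation*
$$X_t=\sum_{s\le t}\zeta_s\,Q\Big(\alpha_{t-s}+\sum_{s<u\le t}\beta_{t-u,u-s}\big(\mathrm E_{[u,t]}X_t-\mathrm E_{[u+1,t]}X_t\big)\Big),\tag{1.1}$$
where $\mathrm E_{[u,t]}$ is the conditional expectation given $\zeta_u,\dots,\zeta_t$. Write
$$S_n=\sum_{t=1}^nX_t,\qquad \bar\beta_j=\max_{0\le i<j}|\beta_{i,j-i}|.$$
Their Theorem 8.1 assumes a solvability condition $K_Q<\infty$, recalled in Sec. 2, together with
$$Q\text{ is Lipschitz},\qquad Q(0)=0,\qquad Q(\alpha_j)\sim\kappa j^{d-1}\quad(\kappa>0)\tag{1.2}$$
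and
$$\bar\beta_j=o(j^{d-1}).\tag{1.3}$$
It states that $n^{-H}S_{[n\tau]}$ then has the same limit as for the moving average with $b_j=Q(\alpha_j)$.

How large can the $\beta_{i,j}$ be before the limit ceases to be Gaussian, and what can replace it? By Lamperti's theorem [8], any limit is $H$-self-similar with stationary increments ($H$-sssi). The present paper shows that Gaussianity survives beyond (1.3), up to the exponent
$$\gamma:=\frac34-\frac d2,\qquad \frac12<\gamma<1-d,$$
and that immediately past this point Lamperti's restriction is the only one left. Below, $L_j\ge1$ is an arbitrary sequence tending to infinity.

* Assume (1.2), $K_Q<\infty$ and $\bar\beta_j=o(j^{-\gamma})$. If $n^{-H}S_{[n\tau]}$ converges, the limit is a multiple of $B_H$ (Theorem 3.1).
* Let
$$Q(x)=x+\tfrac12|x|\cos(\omega\log|x|),\qquad 0<\omega\le1,\quad \mathrm E|\zeta_0|^{1+\mathrm i\omega}\ne0,\tag{1.4}$$
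and fix $\alpha_j$ satisfying (1.2) and $Q(\alpha_0)=1$. Then $\bar\beta_j=O(j^{-\gamma})$ allows non-Gaussian limit points. With $\bar\beta_j\le L_jj^{-\gamma}$, every $H$-sssi process is the limit of the finite-dimensional distributions for a suitable choice of the $\beta_{i,j}$ (Theorem 6.2).
* For $Q(x)=x$, every $H$-sssi process is such a limit for suitable $|\alpha_j|\le L_jj^{d-1}$ and $\bar\beta_j\le L_jj^{-1/2}$. The exponent $1/2$ cannot be increased (Theorem 7.1 and Remark 7.2).

All the examples satisfy $K_Q<\infty$ and so have finite variance. The limit can nevertheless be, say, a stable Lévy motion of index $1/H$.

The exponent $\gamma$ arises as follows. Equation (1.1) describes a feed-forward network with one node for each lag. Nodes at lags of order $n$ can be given size $n^{-\gamma}$. A later node reads about $n$ of them, with weights $n^{-\gamma}$ and through independent innovations. Its input then has size $n^{1/2-2\gamma}=n^{d-1}$, which is the size of $b_n$. So just above the threshold one full nonlinear layer becomes available, and one layer suffices to approximate any functional of the rescaled innovations.

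Sec. 2 contains an inequality for partial sums, and Sec. 3 treats the Gaussian regime. Sec. 4 approximates an arbitrary $H$-sssi process by projective processes in continuous time, which are discretized in Sec. 5. The examples are constructed in Sec. 6 and 7.

Non-Gaussian limits are known for related models. Bai and Taqqu [1] obtained them for Volterra processes of finite order; they are sums of the multiple integrals of Mori and Oodaira [10]. In ergodic theory one asks which limits occur for sums of a freely chosen observable on an aperiodic system. Thouvenot and Weiss [14] obtained every one-dimensional law, Lacey [7] a class of self-similar processes with spectral representations, and Kosloff and Volný [6] a class of stable Lévy motions. In our problem the observable is not free: it must solve (1.1) with a fixed kernel and coefficients of prescribed size. The random origin in Sec. 4 plays the part of the Rokhlin towers used in that literature. Proposition 6.1(i) is a variant of the approximation theorem for non-polynomial activation functions [9].

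We do not find the threshold for each individual kernel, for instance $\max(x,0)$, and we make no claim about the asymptotics of individual covariances.

## 2 Projective processes and their partial sums

We write $\|\cdot\|$ for the $L^2$ norm, $\mathcal F_t=\sigma\{\zeta_s:s\le t\}$, and $w_{i,k}=\beta_{i,k-i}$ for $0\le i<k$. Suppose that $|Q(x)|\le c_Q|x|$, and define
$$K_Q=\sum_{k\ge0}\varkappa_k,\qquad \varkappa_k=c_Q^2\Big(\alpha_k^2+\sum_{i<k}w_{i,k}^2\varkappa_i\Big).$$
By [5, Thm. 4.3], if $K_Q<\infty$ then (1.1) has the unique solution
$$X_t=\sum_{s\le t}g_{s,t}\zeta_s,\qquad g_{t-k,t}=Q\Big(\alpha_k+\sum_{i<k}w_{i,k}\,\zeta_{t-i}\,g_{t-i,t}\Big).\tag{2.1}$$
It is stationary, and $g_{s,t}$ is a function of $\zeta_{s+1},\dots,\zeta_t$. For $Q(x)=x$ we have $K_Q=\sum_k\|g_{0,k}\|^2$. In general, induction gives $K_Q\le c_Q^2\sum_k\alpha_k^2\prod_k(1+c_Q^2\bar\beta_k^2)$. Thus $K_Q<\infty$ whenever $\{\alpha_k\}$ and $\{\bar\beta_k\}$ are square summable.

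Since $2H>1$, the bound $\mathrm ES_n^2=O(n^{2H})$ upgrades finite-dimensional convergence of $n^{-H}S_{[n\tau]}$ to convergence in $D[0,1]$ ([2], Thm. 15.6).

An *array* is a family $e=\{e_{s,t},\,s<t\}$ in $L^2$ such that $e_{s,t}$ is a function of $\zeta_u$, $u>s$. Put
$$S_n(e)=\sum_{s<n}\zeta_s\sum_{t=1\vee(s+1)}^ne_{s,t}.$$

**Proposition 2.1.** *Let $c_k,r_k\ge0$, and suppose that*
$$\Big\|\sum_{t=t_1}^{t_2}e_{s,t}\Big\|\le\sum_{t=t_1}^{t_2}c_{t-s}(t-s)^{d-1}+r_{t_1-s}+r_{t_2-s}$$
*whenever $1\vee(s+1)\le t_1\le t_2\le n$. Then*
$$\|S_n(e)\|\le n^{1/2}\sum_{k\le n}c_kk^{d-1}+n\Big(\sum_{k>n}c_k^2k^{2d-2}\Big)^{1/2}+3n^{1/2}\|r\|_{\ell^2}.\tag{2.2}$$
*In particular, if this hypothesis holds for all $n$ with fixed $c\in\ell^\infty$ and $r\in\ell^2$, then $\limsup n^{-H}\|S_n(e)\|\le C\limsup c_k$, where $C$ depends only on $d$.*

*Proof.* The terms of $S_n(e)$ are orthogonal, and $\zeta_s$ is independent of its coefficient. So $\|S_n(e)\|$ is the $\ell^2$ norm in $s$ of $\|\sum_te_{s,t}\|$. The main part of the bound is a convolution of $\mathbf 1_{[1,n]}$ with $c_kk^{d-1}$. Split it at $k=n$ and apply Young's inequality to each piece. The $r$-terms contribute at most $n^{1/2}r_1+2\|r\|_{\ell^2}$. $\square$

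## 3 Gaussian limits

Let $\tilde b_k=\mathrm Eg_{0,k}$, and let $\tilde S_n$ be the partial sums of the linear process $\tilde X_t=\sum_k\tilde b_k\zeta_{t-k}$.

**Theorem 3.1.** *Assume one of the following conditions.*

*(i) (1.2) holds, $K_Q<\infty$ and $\bar\beta_j=o(j^{-\gamma})$.*

*(ii) $Q(x)=x$, the sequences $\{\alpha_j\}$ and $\{\bar\beta_j\}$ are square summable, and $\sum_{j\ge n}\alpha_j^2\cdot\sum_{j\ge n}\bar\beta_j^2=o(n^{2d-1})$.*

*Then $\|S_n-\tilde S_n\|=o(n^H)$. Every subsequential limit in law of $n^{-H}S_n$ is centred Gaussian, possibly zero. If the whole sequence converges in law, which is the case when $k^{1-d}\tilde b_k$ has a finite limit, then $n^{-H}S_{[n\tau]}\to cB_H(\tau)$ in $D[0,1]$ for some $c\ge0$.*

*Proof.* Let $D_t=X_t-\tilde X_t$ and $\Delta_n=\|\mathrm E[D_t|\mathcal F_{t-n}]\|$. Write $g_k=g_{t-k,t}$ and $g_k^*=\mathrm E[g_k|\mathcal F_{t-n}]$. The terms of $D_t$ with lag $k<n$ are centred and independent of $\mathcal F_{t-n}$. Hence
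$$\Delta_n^2=\sum_{k\ge n}\operatorname{Var}g_k^*.$$
We claim that $\Delta_n=o(n^{H-1})$.

In case (i), (2.1) gives $\|g_i\|\le|Q(\alpha_i)|+C\bar\beta_i\|X_0\|=o(i^{-\gamma})$. Deleting the terms $i\ge n$ in the formula for $g_k$ produces a variable independent of $\mathcal F_{t-n}$. By the Lipschitz condition,
$$\operatorname{Var}g_k^*\le C\bar\beta_k^2\sum_{i\ge n}\|g_i\|^2.$$
Therefore $\Delta_n=o(n^{1-2\gamma})$, and $1-2\gamma=H-1$.

In case (ii), $g_k^*=\alpha_k+\sum_{n\le i<k}w_{i,k}\zeta_{t-i}g_i^*$. Consequently
$$\Delta_n^2\le\sum_{k\ge n}\bar\beta_k^2\,\Big(\sum_{i\ge n}\alpha_i^2+\Delta_n^2\Big),$$
which again proves the claim.

We now use a dyadic decomposition, in the spirit of [11]. The variables
$$D_t^{(j)}=\mathrm E[D_t|\mathcal F_{t-2^j}]-\mathrm E[D_t|\mathcal F_{t-2^{j+1}}]$$
have norm at most $\Delta_{2^j}$ and are orthogonal for $|t-t'|\ge2^j$. For $2^l\le n<2^{l+1}$ it follows that
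$$\|S_n-\tilde S_n\|\le n^{1/2}\|D_0\|+\sum_{j<l}(2^{j+1}n)^{1/2}\Delta_{2^j}+n\Delta_{2^l}=o(n^H).$$

Finally, $n^{-H}\tilde S_n$ is a linear form in the $\zeta_s$ whose coefficients are at most $n^{-d}\|\tilde b\|_{\ell^2}\to0$. By Lindeberg's theorem, it converges in law along a subsequence exactly when its variance tends to a finite limit $c^2$, and the limit law is then $N(0,c^2)$. If this holds along the whole sequence, stationarity shows that the covariances of $n^{-H}\tilde S_{[n\tau]}$ tend to those of $cB_H$. Lindeberg's theorem gives finite-dimensional convergence, and $\mathrm ES_n^2=O(n^{2H})$ gives tightness. The case where $k^{1-d}\tilde b_k$ converges is the classical one [3]. $\square$

**Remark 3.2.** Condition (1.3) implies $\tilde b_k\sim Q(\alpha_k)$, so Theorem 3.1 contains the invariance principle of [5, Thm. 8.1]. Without (1.3), the $\tilde b_k$ and $Q(\alpha_k)$ need not be equivalent. For the linear kernel they coincide, and (1.3) can simply be replaced by $\sum\bar\beta_j^2<\infty$.

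## 4 Projective processes in continuous time

Let $B$ be a two-sided Brownian motion and $W$ a Brownian motion on $[0,\infty)$. Let $\mathcal H$ be the real $L^2$ space of functionals of $W|_{[0,1]}$. For $t\in\mathbb R$ and $r>0$,
$$W_{t,r}(u)=r^{-1/2}\big(B(t)-B(t-ru)\big),\qquad u\ge0,$$
is a Brownian motion.

**Definition 4.1.** For $h\in\mathcal H$ and $\tau\ge0$, put
$$V_h(\tau)=\int_{-\infty}^\tau\Big(\int_{s\vee0}^\tau(t-s)^{d-1}h(W_{t,t-s})\,dt\Big)dB(s).$$

The integrand depends only on the increments of $B$ after time $s$, and the integral is a backward Itô integral. For $h=1$ we obtain a multiple of $B_H$. The Itô isometry and Minkowski's inequality give
$$\|V_h(\tau)\|\le C\tau^H\|h\|.\tag{4.1}$$

Let $Z$ be an $H$-sssi process. It is continuous in probability and extends to an $H$-sssi process on $\mathbb R$. We use a jointly measurable version $Z(t,U)$, where $U$ is uniform on $[0,1]$. For a path $z$ put
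$$T_{t,r}z(u)=r^{-H}\big(z(t+ru)-z(t)\big).$$
Then $T_{t,r}Z$ has the same law as $Z$. Define signed measures on $\mathbb R\times(0,\infty)$ by
$$\mu_\tau(dt,dr)=r^{H-2}\big(\mathbf 1_{[0,\tau]}(t)-\mathbf 1_{[-r,\tau-r]}(t)\big)\,dt\,dr.$$
The total variation of $\mu_\tau$ is $2\int_0^\infty r^{H-2}(r\wedge\tau)\,dr=C\tau^H$.

The next formula uses medians in order to avoid moment assumptions.

**Proposition 4.2.** *There is a measurable functional $\Gamma$ of the path such that, for each $\tau>0$, almost surely*
$$Z(\tau)=\int\Gamma(T_{t,r}Z)\,d\mu_\tau,$$
*and the integral converges absolutely. If $\mathrm EZ(1)^2<\infty$, then $\mathrm E\Gamma(Z)^2<\infty$.*

*Proof.* Let $M_r(s)$ be the lower median of the path on $[s-r,s]$ with respect to Lebesgue measure. Set
$$\Gamma=\frac1{\log2}\Big(M_1(0)-\tfrac12M_2(0)-\tfrac12M_2(-1)\Big).$$
The last assertion follows from $M_r(s)^2\le\frac2r\int_{s-r}^sZ(u)^2du$.

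For $j\in\mathbb Z$, let $R_j(t)$ be the least $y\ge0$ such that
$$\mathrm{Leb}\{u:\ |u-t|\le2^{j+4},\ |Z(u)-Z(t)|>2^{jH}y\}\le2^{j-2}.$$
Suppose that $2^j\le r<2^{j+1}$ and $|s-t|\le2r$. Then each of $M_r(s)$, $M_{2r}(s)$, $M_{2r}(s-r)$ lies within $2^{jH}R_j(t)$ of $Z(t)$. In particular,
$$|\Gamma(T_{s,r}Z)|\le3R_j(t).\tag{4.2}$$

A measurable function is approximately continuous almost everywhere. By Fubini's theorem and stationarity of the increments, for each fixed $t$ we therefore have $2^{jH}R_j(t)\to0$ a.s. as $j\to-\infty$. This implies
$$\log^+R_j(t)=o(|j|)\quad\text{a.s.},\qquad j\to\pm\infty,\tag{4.3}$$
by Tanny's dichotomy [13], for which we include the short argument. The sequence $\xi_j=\log^+R_j(t)$ is stationary by self-similarity. Hence $\Xi_i=\sup_{j\ge0}(\xi_{i-j}-j)$ is stationary. It is finite, and $\Xi_{i+1}-\Xi_i\ge-1$. By the ergodic theorem, $\Xi_i/i$ has a.s. limits in $[-\infty,\infty]$ as $i\to\pm\infty$. These limits vanish because $\Xi_i/i\to0$ in probability. Since $0\le\xi_i\le\Xi_i$, (4.3) follows.

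For $r\le\tau$, the section of $\mu_\tau$ is carried by $[-r,0]\cup[\tau-r,\tau]$. For $r>\tau$, it is carried by a subset of $[-r,r]$ of length $2\tau$. So (4.2) and (4.3), with $t=0$ and $t=\tau$, give absolute convergence.

Put $A_r(t)=r^{-1}\int_{t-r}^tM_r(s)\,ds$. Then
$$A_r(t)-A_{2r}(t)=(\log2)\,r^{H-1}\int_{t-r}^t\Gamma(T_{s,r}Z)\,ds.$$
The integral of $\Gamma(T_{t,r}Z)\,d\mu_\tau$ over $\epsilon<r<1/\epsilon$ therefore equals
$$\frac1{\log2}\Big(\int_\epsilon^{2\epsilon}-\int_{1/\epsilon}^{2/\epsilon}\Big)\big(A_r(\tau)-A_r(0)\big)\frac{dr}r.$$
As $r\to0$, we have $A_r(\tau)-A_r(0)\to Z(\tau)$. As $r\to\infty$,
$$|A_r(\tau)-A_r(0)|=\frac1r\Big|\int_0^\tau\big(M_r(s)-M_r(s-r)\big)ds\Big|\le2\tau r^{H-1}R_j(0)\to0.$$
Letting $\epsilon\to0$ completes the proof. $\square$

**Proposition 4.3.** *Let $Z$ be $H$-sssi and let $\mathcal D$ be dense in $\mathcal H$. There are $h_m\in\mathcal D$ such that $\|h_{m+1}-h_m\|\to0$ and the finite-dimensional distributions of $V_{h_m}$ at rational times tend to those of $Z$. If $\mathrm EZ(1)^2<\infty$, we can also have $\sup_m\|V_{h_m}(1)\|<\infty$.*

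*Proof.* **Step 1: a larger class of processes.** For a square integrable functional $G$ of the whole path $W$, let
$$Y_G(\tau)=\int G(W_{t,r})\,d\mu_\tau,\qquad\text{so that}\quad\|Y_G(\tau)\|\le C\tau^H\|G\|.$$
We show that $Y_G=V_h$ for some $h\in\mathcal H$ if $G$ depends only on a bounded time interval.

The functional $F(W)=G(W)-G(W(1+\cdot)-W(1))$ is centred and depends on $W|_{[0,b]}$ for some finite $b$. Moreover,
$$Y_G(\tau)=\int_0^\infty r^{H-2}\int_0^\tau F(W_{t,r})\,dt\,dr.$$
Itô's representation theorem gives $F=\int_0^bF_v\big(v^{-1/2}W(v\,\cdot)\big)\,dW(v)$, with $F_v\in\mathcal H$ and $\int_0^b\|F_v\|^2dv<\infty$. Hence
$$F(W_{t,r})=r^{-1/2}\int_{t-br}^tF_{(t-s)/r}(W_{t,t-s})\,dB(s).$$
Restrict $r$ to $(\epsilon,1/\epsilon)$, apply the stochastic Fubini theorem, and substitute $v=(t-s)/r$. Since $d<1/2$, we have $\int_0^bv^{-d}\|F_v\|\,dv<\infty$. So dominated convergence applies as $\epsilon\to0$, and gives $Y_G=V_h$ with $h=\int_0^bv^{-d}F_v\,dv$.

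**Step 2: a copy of $Z$ attached to the Brownian path.** The process $\max_{[0,u]}W-W(u)$ is a reflected Brownian motion. We use two facts about its excursion intervals $(x,x+\ell)$; see [12], Ch. XII.

* The pairs $(x,\ell)$ have mean measure $(2\pi)^{-1}x^{-1/2}\ell^{-3/2}dx\,d\ell$.
* The excursions rescaled to unit length are i.i.d. and independent of the intervals.

For $K\ge1$, call an interval *admissible* if $x\ge1$ and $\ell\ge Kx$. For every $u\ge2$, the interval containing $u$ has $x\ge u/2$ and $\ell\ge Ku$ with the same positive probability. So admissible intervals with arbitrarily large $x$ occur with positive probability. By ergodicity of Brownian scaling, they occur almost surely.

Let $(x,x+\ell)$ be the first admissible interval. Let $U$ be a fixed uniformly distributed function of its rescaled excursion, and define
$$Z_K(W)=T_{x/\ell,\,1/\ell}\,Z(\cdot,U).$$
As $U$ is independent of $(x,\ell)$, the process $Z_K(W)$ has the law of $Z$. We claim that, for fixed $(t,r)$,
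$$p_K(t,r):=\mathrm P\big(Z_K(W_{t,r})\ne T_{t,r}Z_K(W_{0,1})\big)\to0,\qquad K\to\infty.\tag{4.4}$$

Regard the excursion intervals of $W_{0,1}$ and of $W_{t,r}$ as time intervals $(-x-\ell,-x)$ of $B$. Admissibility in the first family means $x\ge1$, $\ell\ge Kx$. In the second family it means $x+t\ge r$, $\ell\ge K(x+t)$. If both families select the same interval, then $U$ is the same, and the two processes in (4.4) agree because
$$T_{(x+t)/\ell,\,r/\ell}=T_{t,r}\,T_{x/\ell,\,1/\ell}.$$

The running minima of $B$, taken backwards from $0$ and from $t$, eventually coincide. Given $\epsilon>0$, we can therefore choose $x_0>2|t|+r+1$ such that the two families agree for $x>x_0$ with probability at least $1-\epsilon$. In either family, the expected number of admissible intervals with $x\le x_0$ is $O(K^{-1/2})$. The expected number of intervals of the first family with $x>x_0$ and $\ell$ between $Kx$ and $K(x+t)$ is
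$$\frac1{\pi\sqrt K}\int_{x_0}^\infty x^{-1/2}\big|x^{-1/2}-(x+t)^{-1/2}\big|\,dx=O(K^{-1/2}).$$
Thus $\limsup_Kp_K(t,r)\le\epsilon$, which proves (4.4).

**Step 3: a continuous family.** By (4.4) and dominated convergence, $\int p_K\,d|\mu_\tau|\to0$. Choose a continuous function $c(K)\to\infty$ so slowly growing that $c(K)\int p_K\,d|\mu_\tau|\to0$ for every rational $\tau$. Let $\Gamma_c$ be $\Gamma$ truncated at $\pm c$, and put $G_K=\Gamma_{c(K)}(Z_K(W))$. Then
$$\mathrm E\Big|Y_{G_K}(\tau)-\int\Gamma_{c(K)}\big(T_{t,r}Z_K(W_{0,1})\big)d\mu_\tau\Big|\le2c(K)\int p_K\,d|\mu_\tau|\to0.$$
Jointly in $\tau$, the integral on the left has the law of $\int\Gamma_{c(K)}(T_{t,r}Z)\,d\mu_\tau$. The latter tends to $Z(\tau)$ a.s., by Proposition 4.2 and dominated convergence. So $Y_{G_K}$ converges in law to $Z$ at rational times. In the finite variance case, $\|G_K\|\le\|\Gamma(Z)\|<\infty$.

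For fixed $K$, almost surely no interval has $\ell=Kx$, and the selected interval does not change under small changes of $K$. Hence $K\mapsto G_K$ is continuous in $L^2$. Choose $K_m\to\infty$ with $\|G_{K_{m+1}}-G_{K_m}\|\to0$. Approximate $G_{K_m}$ within $1/m$ by a functional $G'_m$ depending on a bounded time interval. By Step 1, $Y_{G'_m}=V_{h'_m}$ for some $h'_m\in\mathcal H$.

For every $h$ on the segment between $h'_m$ and $h'_{m+1}$, we have $\|V_h(\tau)-Y_{G_{K_m}}(\tau)\|=o(1)$, uniformly in $h$. Subdivide these segments finely enough that the distances between consecutive points tend to zero, and enumerate the points in order. Finally, replace the $m$th point by an element of $\mathcal D$ within distance $1/m$. By (4.1), this does not affect the limit. $\square$

## 5 Discretization

We use two kinds of *elementary* functionals $h\in\mathcal H$. Each comes with a discrete version $h^{s,t}$, defined for integers $s<t$. Write $k=t-s$.

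**(a)** $h=\phi(W(f_1),\dots,W(f_q))$, where $\phi$ is Lipschitz, $f_v\in C^1[0,1]$ and $W(f)=\int_0^1f\,dW$. We obtain $h^{s,t}$ by replacing each $W(f)$ with
$$\xi_f^{s,t}=k^{-1/2}\sum_{i=1}^{k-1}f(i/k)\zeta_{t-i}.$$

**(b)** $h$ is a finite linear combination of $I_\emptyset=1$ and the iterated integrals
$$I_a=\int_{0<u_1<\dots<u_q<1}u_1^{a_1}\cdots u_q^{a_q}\,dW(u_1)\cdots dW(u_q),$$
where $a=(a_1,\dots,a_q)$ is a word of nonnegative integers. We obtain $h^{s,t}$ by replacing each $I_a$ with
$$I_a^{s,t}=k^{-q/2}\sum_{1\le i_1<\dots<i_q<k}\ \prod_{l=1}^q(i_l/k)^{a_l}\zeta_{t-i_l}.$$

Each kind is a linear space. Comparison of the coefficients shows that
$$\|h^{s,t}\|\le C_h,\qquad\|h^{s,t}-h^{s',t'}\|^2\le C_h\,\frac{|s-s'|+|t-t'|}{t-s}.\tag{5.1}$$

For real $s<t$, we have the convergence in law
$$h^{[ns],[nt]}\to h(W_{t,t-s}),\qquad n^{-1/2}\sum_{[ns]<u\le[nt]}\zeta_u\to B(t)-B(s),\tag{5.2}$$
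jointly for finitely many pairs $(s,t)$, with uniformly integrable squares. For (a), this is the central limit theorem. For (b), it is the standard fact that off-diagonal polynomial forms in standardized i.i.d. variables converge jointly to multiple Wiener–Itô integrals when their rescaled kernels converge in $L^2$ ([4], Sec. 14.3); the second moments then converge too.

Let $S_n^h$ denote $S_n(e)$ for the array $e_{s,t}=(t-s)^{d-1}h^{s,t}$.

**Proposition 5.1.** *If $h$ is elementary, the finite-dimensional distributions of $n^{-H}S^h_{[n\tau]}$ tend to those of $V_h$, and $n^{-H}\|S_n^h\|\to\|V_h(1)\|$.*

*Proof.* For an integer $M\le n$, let $x=\lceil Ms/n\rceil/M$ and $y=(\lceil Mt/n\rceil-1)/M$. Replace $e_{s,t}$ by
$$(n(y-x))^{d-1}h^{[nx],[ny]}\quad\text{if }x>-M\text{ and }y-x\ge M^{-1/2},$$
and by $0$ otherwise. Since $s\le[nx]$, the result is again an array.

By (5.1), the error is at most $C_hM^{-1/4}(t-s)^{d-1}$ for the retained pairs. A discarded pair with $t\ge1$ satisfies $t-s\le3nM^{-1/2}$ or $t-s\ge Mn$. By (2.2), the resulting error in $n^{-H}S^h_{[n\tau]}$ has norm
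$$O\big(M^{-1/4}+M^{-d/2}+M^{d-1/2}\big),$$
uniformly in large $n$. The same estimate, with integrals in place of sums, holds for the corresponding step approximation of $V_h(\tau)$.

For fixed $M$, the approximating sum is a finite combination of products of the variables in (5.2). So it converges in law to the step approximation of $V_h$. Its second moment converges by orthogonality in $s$ and uniform integrability. Now let $M\to\infty$. $\square$

Let $h_1,h_2,\dots$ be given by Proposition 4.3, all elementary of the same kind, and let $h_0=0$. For integers $N_0=1<N_1<N_2<\dots$, put $m(k)=m$ if $N_m\le k<N_{m+1}$, and define
$$\varphi_{s,t}=(t-s)^{d-1}\,h_{m(t-s)}^{s,t}.\tag{5.3}$$

**Proposition 5.2.** *The following holds whenever $N_m$ increases fast enough. If a solution of (1.1) satisfies $\|S_n-S_n(\varphi)\|=o(n^H)$, then*
$$n^{-H}S_{[n\tau]}\to Z(\tau)\tag{5.4}$$
*in the sense of finite-dimensional distributions. If $\mathrm EZ(1)^2<\infty$, the convergence holds in $D[0,1]$.*

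*Proof.* Fix a metric for weak convergence of processes indexed by the positive rationals. By Proposition 5.1, (5.1) and (5.2), we may require that $N_{m+1}\ge N_m^2$ and that, for all $n\ge N_m$:

* the law of $n^{-H}S^{h_m}_{[n\tau]}$ is within $1/m$ of the law of $V_{h_m}$;
* $n^{-H}\|S_n^{h_m}\|\le\|V_{h_m}(1)\|+1$;
* $\|h_{m+1}^{0,n}-h_m^{0,n}\|\le\|h_{m+1}-h_m\|+1/m$;
* $\sup_k\|h_m^{0,k}\|\le\log n$.

Given $n$, let $c_k=\|h_{m(k)}^{0,k}-h_{m(n)}^{0,k}\|$. For $n^{1/2}\le k\le n^2$ we have $|m(k)-m(n)|\le1$, so $c_k=o(1)$ uniformly in this range. For all $k$ we have $c_k\le\log k+\log n$. Hence (2.2) gives
$$\big\|S_{[n\tau]}(\varphi)-S^{h_{m(n)}}_{[n\tau]}\big\|=o(n^H)+O\big((n^{(1+d)/2}+n^{2d})\log n\big)=o(n^H).$$
This proves (5.4) at rational times.

By stationarity, $n^{-H}(S_{[n\tau]}-S_{[n\tau']})$ converges in law to $(\tau-\tau')^HZ(1)$ for all real $\tau>\tau'$. So (5.4) extends to real times. In the finite variance case we also obtain $\mathrm ES_n^2=O(n^{2H})$, and tightness follows. $\square$

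## 6 A Lipschitz kernel

In this section $Q$ is the kernel (1.4), with $Q(0)=0$. The condition on $\omega$ holds for all small $\omega>0$, by continuity. For Gaussian or Rademacher innovations it holds for every $\omega$.

Put $\lambda=1+\mathrm i\omega$ and $\rho=e^{2\pi/\omega}$. Then
$$Q(x)=x+\tfrac12\operatorname{Re}|x|^\lambda,\qquad Q(\rho x)=\rho Q(x),\qquad\tfrac14\le Q'(x)\le\tfrac74\quad(x\ne0).$$
In particular, $Q$ is a bi-Lipschitz bijection. So any sequence $b_j\sim\kappa j^{d-1}$, for instance the ARFIMA coefficients, can be written as $Q(\alpha_j)$ with $\alpha_j=O(j^{d-1})$.

Choose $\theta>0$ such that $\operatorname{Re}(\theta^\lambda\mathrm E|\zeta_0|^\lambda)=0$, and put $\eta_t=Q(\theta\zeta_t)/\theta$. Then $\mathrm E\eta_0=0$, and $\eta_0=R\zeta_0$ for a random variable $R\in[1/2,3/2]$. The function
$$\psi(x)=\mathrm E|\zeta_0+x\eta_0|^\lambda$$
is Lipschitz, $\psi(0)\ne0$, and
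$$\mathrm EQ\big(a(\zeta_0+x\eta_0)\big)=\tfrac12\operatorname{Re}\big(a^\lambda\psi(x)\big),\qquad a\ge0,\ x\in\mathbb R.\tag{6.1}$$

**Proposition 6.1.** *(i) The functionals*
$$h=\operatorname{Re}\sum_{v=1}^qz_v\psi(W(f_v)),\qquad q\ge1,\ z_v\in\mathbb C,\ f_v\in C^1[0,1],\tag{6.2}$$
*are dense in $\mathcal H$.*

*(ii) There are constants $J$ and $C$ such that every $y\in\mathbb C$ can be written as $y=\frac12\sum_{j=1}^Ja_j^\lambda$ with $0\le a_j\le C|y|$.*

*Proof.* (i) For $|x|\le1/2$,
$$\psi(x)=\sum_{l\ge0}\binom\lambda l\nu_lx^l,\qquad\nu_l=\mathrm E\big[|\zeta_0|^\lambda R^l\big].$$
No binomial coefficient vanishes. The $\nu_l$ are the moments of a complex measure on $[1/2,3/2]$ with total mass $\psi(0)\ne0$. By the Weierstrass theorem, $\nu_l\ne0$ for infinitely many even $l$ and for infinitely many odd $l$.

Let $G\in\mathcal H$ be orthogonal to all the functionals (6.2). Then $\mathrm E[G\psi(xW(f))]=0$ for all real $x$. Since $\psi$ has linear growth, its Taylor remainder of order $l$ is at most $C_l|x|^{l+1}$ on the whole line. Expanding at $x=0$, we find that $\mathrm E[GW(f)^l]=0$ whenever $\nu_l\ne0$. By continuity, this holds for all $f\in L^2[0,1]$.

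Suppose that this identity holds for some $l\ge2$. Apply it to $f+xe_j$, where $\{e_j\}$ is orthonormal. The coefficient of $x^2$ gives $\mathrm E[GW(f)^{l-2}W(e_j)^2]=0$. Averaging over $j$ and using the law of large numbers, we obtain the identity for $l-2$. It therefore holds for all $l$. Polynomials are dense in $\mathcal H$, so $G=0$.

(ii) Take an integer $J\ge\rho$. The points $z=j+a^\lambda$, with $0\le a\le1$ and $j=1,\dots,J-1$, form a continuous curve from $1$ to $J$ in the open right half-plane. Along it, $\arg z-\omega\log|z|$ passes continuously from $0$ to $-\omega\log J\le-2\pi$. Hence for each $y\ne0$ the curve contains a point $z$ such that $2y/z=b^\lambda$, where $b=|2y/z|\le C|y|$. Then $2y=jb^\lambda+(ab)^\lambda$. Complete this sum with zero terms. $\square$

**Theorem 6.2.** *Let $Q$ be as in (1.4), and let $\alpha_j$ satisfy $Q(\alpha_0)=1$ and $Q(\alpha_j)\sim\kappa j^{d-1}$ with $\kappa>0$.*

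*(i) Let $Z$ be any $H$-sssi process and let $1\le L_j\to\infty$. There are coefficients $\beta_{i,j}$ with*
$$\bar\beta_j\le L_j\,j^{-\gamma}\quad(j\ge1),\qquad K_Q<\infty,$$
*such that the solution of (1.1) satisfies $n^{-H}S_{[n\tau]}\to Z(\tau)$ in the sense of finite-dimensional distributions. If $\mathrm EZ(1)^2<\infty$, the convergence holds in $D[0,1]$.*

*(ii) There are coefficients with $\bar\beta_j=O(j^{-\gamma})$ and $K_Q<\infty$ such that $n^{-H}S_n$ is bounded in $L^2$ and none of its limit points in law is Gaussian.*

*Proof.* (i) Decreasing $L_j$ if necessary, assume that it is nondecreasing and that $L_j\le\log(j+2)$. The required bound on $\bar\beta_j$ then implies $K_Q<\infty$.

By Propositions 4.3 and 6.1(i), we can take $h_m$ of the form (6.2), with parameters $q_m$, $z_{m,v}$, $f_{m,v}$. Below, $C_m$ denotes constants that may depend on $h_1,\dots,h_m$, but not on the $N_m$ or on the block lengths.

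Divide the lags $1,2,\dots$ into consecutive blocks, where the block starting at $l$ has length $p=[L_l^{1/2}]$. Let $n_l$ be the number of blocks below $l$. Then
$$\epsilon_l:=p^{-1}+l^{d/2-1/4}+(n_l/l)^{1/2}+(p/l)^{1/2}\to0.$$
Choose the $N_m$ among the starting points of blocks. They should increase fast enough for Proposition 5.2, and so fast that every block starting at $l\ge N_m$ satisfies
$$p\ge(q_m+1)J,\qquad C_m\le L_l^{1/2},\qquad C_m\epsilon_l\le1/m.\tag{6.3}$$
Here $C_m$ is the largest of the constants occurring below.

In each block with $m=m(l)\ge1$, designate $(q_m+1)J$ lags as *outputs*. Label them by the pairs $(v,j)$ with $0\le v\le q_m$ and $1\le j\le J$. All other positive lags are *inputs*; call their set $\mathcal I$. All weights not specified below are zero.

**Inputs.** For $i\in\mathcal I$, let $w_{0,i}=u_i$ be the point of $\theta\rho^{\mathbb Z}$ in $(\rho^{-1}i^{-\gamma},i^{-\gamma}]$. Since $g_{t,t}=1$ and $Q(u_i\zeta_t)=u_i\eta_t$,
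$$g_{t-i,t}=Q(\alpha_i+u_i\zeta_t)=u_i\eta_t+O(i^{d-1}).\tag{6.4}$$
The error is a function of $\zeta_t$ alone, and the bound on it is deterministic. In particular, $\tilde b_i=O(i^{d-1})$.

**Outputs.** Consider the block $\mathcal B$ starting at $l$, with $m=m(l)\ge1$. Put $f_{m,0}=0$ and
$$y_0=-\frac1{\psi(0)}\sum_{i\in\mathcal B\cap\mathcal I}\tilde b_i,\qquad y_v=p\,l^{d-1}z_{m,v}\quad(1\le v\le q_m).$$
By Proposition 6.1(ii), we can write $y_v=\frac12\sum_ja_{v,j}^\lambda$ with $0\le a_{v,j}\le C_mp\,l^{d-1}$. For the output $k$ with label $(v,j)$, write $a=a_{v,j}$ and $f=f_{m,v}$, and set
$$w_{0,k}=a,\qquad w_{i,k}=\frac{a\,f(i/l)}{l^{1/2}u_i}\quad(i\in\mathcal I,\ i<l).$$
Since $d-3/2+\gamma=-\gamma$, we obtain
$$\bar\beta_k\le C_m\,p\,k^{-\gamma}\le L_kk^{-\gamma}.\tag{6.5}$$
For inputs, this last bound is immediate.

**Approximation.** For the same output $k$, (2.1) reads
$$g_{t-k,t}=Q\Big(\alpha_k+a\zeta_t+a\,l^{-1/2}\sum_{i\in\mathcal I,\,i<l}f(i/l)\,\zeta_{t-i}\,\frac{g_{t-i,t}}{u_i}\Big).$$
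We make three changes in the argument of $Q$ and estimate each in $L^2$.

* Dropping $\alpha_k$ costs $Cl^{d-1}$.
* By (6.4), $g_{t-i,t}/u_i=\eta_t+O(i^{d/2-1/4})$. By orthogonality, replacing this ratio with $\eta_t$ costs $C_ma\,l^{d/2-1/4}$.
* At most $C_mn_l$ lags below $l$ are outputs. Extending the sum to all $1\le i<l$ therefore costs $C_ma(n_l/l)^{1/2}$.

After these changes the argument is $a(\zeta_t+\eta_t\xi_f^{t-l,t})$, and $\xi_f^{t-l,t}$ is independent of $\zeta_t$.

Let $\bar g_{s,t}$ be $g_{s,t}$ with $\zeta_t$ integrated out. Take $t=s+k$, apply (6.1), and use (5.1) to replace $\xi_f^{t-l,t}$ by $\xi_f^{s,s+l}$. This gives
$$\Big\|\bar g_{s,s+k}-\tfrac12\operatorname{Re}\big(a^\lambda\psi(\xi_f^{s,s+l})\big)\Big\|\le C_m\epsilon_l\,p\,l^{d-1}.$$
For an input $i$ we have $\bar g_{s,s+i}=\tilde b_i$.

Now sum over the block. The main terms of the outputs with $v=0$ cancel the inputs. The main terms with $v\ge1$ add up to $p\,l^{d-1}h_m^{s,s+l}$. By (5.1), this is within $C_m\epsilon_l\,p\,l^{d-1}$ of the block sum of the array (5.3). Therefore
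$$\Big\|\sum_{k\in\mathcal B}(\bar g_{s,s+k}-\varphi_{s,s+k})\Big\|\le C_m\epsilon_l\sum_{k\in\mathcal B}k^{d-1}.\tag{6.6}$$
The sum over any part of the block has norm at most $C_mp^2l^{d-1}$. By (6.3), this is $O(l^{d-1}\log^2(l+2))$.

Every interval of lags consists of whole blocks and at most two partial ones. By (6.3) and (6.6), Proposition 2.1 applies to $\bar g-\varphi$ with $c_k\to0$ and $r_k=Ck^{d-1}\log^2(k+2)$. Thus $\|S_n(\bar g)-S_n(\varphi)\|=o(n^H)$. Moreover,
$$S_n-S_n(\bar g)=\sum_{t=1}^n\big(X_t-\mathrm E[X_t|\mathcal F_{t-1}]\big)$$
is a sum of martingale differences and has norm $O(n^{1/2})$. Proposition 5.2 completes the proof of (i).

(ii) The Gaussian laws, including the degenerate ones, form a weakly closed set. Applying Proposition 4.3 to a non-Gaussian $Z$, we find $h$ of the form (6.2) such that $V_h(1)$ is not Gaussian.

Repeat the construction with this single $h$ in all blocks beyond some point, and with a constant block length $p\ge(q+1)J$. The first inequality in (6.5) gives $\bar\beta_k=O(k^{-\gamma})$, so $K_Q<\infty$. Now $\limsup\epsilon_l\le2p^{-1/2}$. Hence (6.6) and Proposition 2.1 give
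$$\limsup_nn^{-H}\|S_n-S_n^h\|\le C_h\,p^{-1/2},$$
with $C_h$ independent of $p$. By Proposition 5.1, $n^{-H}S_n$ is bounded in $L^2$. If $p$ is large, all its limit points are so close to the law of $V_h(1)$ that none is Gaussian. $\square$

**Remark 6.3.** These examples satisfy every assumption of [5, Thm. 8.1] except (1.3). For the class of Lipschitz kernels, Theorems 3.1 and 6.2 thus identify $o(j^{d/2-3/4})$ as the exact growth condition that forces Gaussian limits. For $d=0.4$, the value used in the simulations of [5], condition (1.3) is $o(j^{-0.6})$ and the threshold is $j^{-0.55}$.

## 7 The linear kernel

When $Q(x)=x$, one layer produces only linear functionals, so networks of unbounded depth are needed. This moves the threshold to $j^{-1/2}$.

**Theorem 7.1.** *Let $Q(x)=x$, let $Z$ be any $H$-sssi process, and let $1\le L_j\to\infty$. There are coefficients with*
$$|\alpha_j|\le L_jj^{d-1},\qquad\bar\beta_j\le L_jj^{-1/2}\quad(j\ge1),\qquad K_Q<\infty,$$
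*such that $n^{-H}S_{[n\tau]}\to Z(\tau)$ in the sense of finite-dimensional distributions. If $\mathrm EZ(1)^2<\infty$, the convergence holds in $D[0,1]$.*

*Proof.* By the chaos expansion, the functionals of kind (b) are dense in $\mathcal H$. Take $h_m$ of this kind in Proposition 4.3.

We choose the coefficients at random. Give the lags $k\ge1$ i.i.d. labels $\chi_k$, independent of the innovations, and write $\mathrm E'$ for expectation over the labels. A label equals a special symbol $*$ with probability $1/2$. It equals each word $a$, including the empty one, with some probability $\pi_a>0$. Let $\Pi_a$ be the product of $\pi_b$ over the proper prefixes $b$ of $a$, including the empty prefix, with $\Pi_\emptyset=1$.

Choose finite sets $\mathcal A_m$ increasing to the set of all words, such that $h_m$ involves only the $I_a$ with $a\in\mathcal A_m$. Define $c_{m,a}$ by
$$h_m=\sum_{a\in\mathcal A_m}\big(\pi_a+\tfrac12c_{m,a}\big)\Pi_aI_a,\qquad c_{m,a}=0\quad(a\notin\mathcal A_m),$$
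and put $\mathcal A_0=\emptyset$. Let $C_m=\max(1,\sum_a|c_{m,a}|)$. Take $N_m$ as in Proposition 5.2, and so large that $C_m\le\min(L_k,\log k)$ for $k\ge N_m$.

For a nonempty word $a=(a_1,\dots,a_q)$, write $a'=(a_1,\dots,a_{q-1})$ and $e(a)=a_1+\dots+a_q+(q-1)/2$. Define $\hat I_\emptyset^{s,t}=1$ and
$$\hat I_a^{t-k,t}=k^{-1/2}\sum_{1\le i<k}\mathbf 1(\chi_i=a')\,(i/k)^{e(a)}\,\hat I_{a'}^{t-i,t}\,\zeta_{t-i}.$$
Without the indicators, this is the recursion satisfied by $I_a^{s,t}$. Hence $\mathrm E'\hat I_a^{s,t}=\Pi_aI_a^{s,t}$. Set $g_{t,t}=0$ and
$$g_{t-k,t}=k^{d-1}\sum_ac_a(k)\,\hat I_a^{t-k,t},\qquad c_a(k)=\mathbf 1(\chi_k=a)+\mathbf 1(\chi_k=*)\,c_{m(k),a}.$$

If $\chi_i=a'$, then $\hat I_{a'}^{t-i,t}=i^{1-d}g_{t-i,t}$. So $g$ satisfies (2.1) with $\alpha_0=w_{0,k}=0$ and
$$\alpha_k=k^{d-1}c_\emptyset(k),\qquad w_{i,k}=k^{-1/2}\sum_{a\ne\emptyset}c_a(k)\,\mathbf 1(\chi_i=a')\,(i/k)^{e(a)+1-d}.$$
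These coefficients obey the required bounds, because $\sum_a|c_a(k)|\le C_{m(k)}\le L_k$.

Since $\chi_k$ is independent of $\hat I_a^{t-k,t}$ and $\|I_a^{s,t}\|\le1$,
$$\|\mathrm E'g_{t-k,t}-\varphi_{t-k,t}\|\le k^{d-1}\sum_{a\notin\mathcal A_{m(k)}}\pi_a=o(k^{d-1}).$$
Proposition 2.1 now gives
$$\|\mathrm E'S_n-S_n(\varphi)\|=o(n^H).\tag{7.1}$$

It remains to control the fluctuations due to the labels. Expand
$$X_t=\sum_Ax_A\prod_{i\in A}\zeta_{t-i},$$
where $A$ runs over the finite nonempty sets of positive lags. The coefficient $x_A$ depends only on the labels $\chi_i$, $i\in A$. If $\max A=k$ and $|A|=q+1$, then $|x_A|\le C_{m(k)}k^{d-1-q/2}$. There are at most $k^q/q!$ such sets. For every choice of labels, therefore,
$$K_Q\le\sum_A|A|^2x_A^2\le\sum_kC_{m(k)}^2k^{2d-2}\sum_{q\ge0}\frac{(q+1)^2}{q!}<\infty.\tag{7.2}$$

For a finite set $T\subset\mathbb Z$, the coefficient of $\prod_{u\in T}\zeta_u$ in $S_n$ is $\sum_tx_{t-T}$, summed over $1\le t\le n$ with $t>\max T$. Two terms of this sum are independent unless $t-t'\in T-T$. Its variance over the labels is thus at most $|T|^2\sum_t\mathrm E'x_{t-T}^2$. Summing over $T$ and using (7.2), we obtain
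$$\mathrm E'\|S_n-\mathrm E'S_n\|^2\le Cn.$$

Consequently $\sum_j2^{-j(1+d)}\|S_{2^j}-\mathrm E'S_{2^j}\|^2<\infty$ for almost every choice of labels. Fix one such choice. The process $X_t-\mathrm E'X_t$ is stationary, so the binary expansion of $n$ yields
$$\|S_n-\mathrm E'S_n\|=O(n^{(1+d)/2})=o(n^H).$$
Together with (7.1) and Proposition 5.2, this proves the theorem. $\square$

**Remark 7.2.** The exponent $1/2$ in Theorem 7.1 is optimal. Suppose that $\alpha_j=O(j^{d-1}\log j)$ and $\bar\beta_j=O(j^{-1/2-\epsilon})$ for some $\epsilon>0$. Then Theorem 3.1(ii) applies, and the only possible limits are multiples of $B_H$.
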